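# Model-based Bootstrap for Events Never Seen in the Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The outcomes that decide whether a policy is safe are often too rare to appear in logged data. A model-based bootstrap can still produce them, because it stitches observed transitions into new trajectories. We determine how far the resulting probabilities can be trusted, for arbitrary trajectory events in finite-horizon, time-inhomogeneous tabular Markov decision processes (MDPs). First, regeneration is instance optimal. Without any mixing condition or lower bound on transition probabilities, its relative error is at most a universal multiple of the local minimax error, plus a second-order term. Second, if each possible transition is logged about $m$ times or more, the minimax error in estimating $\log p$ has order $\sqrt{L/m}+L/m$, where $p$ is the probability of the event and $L=\log(1/p)$. Regeneration attains this rate, and the horizon and state space enter only through a logarithmic burn-in. Third, the model-based bootstrap gives valid confidence intervals of vanishing relative length down to $p=e^{-o(m)}$, after a small enlargement in degenerate cases. No method can do so uniformly beyond this range.

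*Keywords*: Bootstrap, instance optimality, minimax rate, offline policy evaluation, rare event, trajectory stitching.

## 1 Introduction

Offline policy evaluation (OPE) asks how a policy would perform, using only data that have already been collected. In medicine or automated driving, the expected return is only part of the answer. One also needs the probability of a disastrous episode, and needs it to relative accuracy. An additive error of $10^{-2}$ cannot separate a risk of $10^{-3}$ from a risk of $10^{-9}$.

Bootstrap inference for the expected return was developed by Hanna et al. (2017), Kostrikov and Nachum (2020) and Hao et al. (2021). Wang et al. (2026) proposed regenerating trajectories from an estimated MDP, and Su et al. (2026) studied a related scheme for controlled Markov chains. Both prove consistency for a fixed model. Wang et al. point out that regeneration creates trajectories that were never logged, and argue that it therefore uses the data better than resampling episodes. Fixed-model limit theorems cannot measure this advantage, since the two bootstraps have the same limit. Rare events can. With $n$ on-policy episodes, resampling assigns probability zero to an event with $p\ll1/n$, with probability tending to one.

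For the return distribution, Chandak et al. (2021), Huang et al. (2022) and Zhang et al. (2023) obtained additive error bounds and confidence bands, and Cheng et al. (2026) developed inference for quantiles. Ren et al. (2021) proved nearly horizon-free additive bounds for the mean. Additive bounds are uninformative in the far tail, and worst-case bounds for tail-sensitive criteria are exponential (Essakine and Vernade, 2026).

The closest work is that of Cheng and Weare (2024). They proved a central limit theorem for least-squares temporal difference learning in a stationary chain. Under structural conditions on the chain, they showed that the relative asymptotic variance for rare exit events is polynomial in the number of states. In our finite-horizon setting, an elementary argument also gives a polynomial bound: multiplying $H$ entrywise errors shows that about $H^2$ observations of each transition suffice. Neither argument identifies the true limit of extrapolation, or gives confidence intervals when the event becomes rarer as the sample grows.

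In this paper we answer these questions for finite-horizon models. The contributions are the following.

1. We show that regeneration achieves relative accuracy whenever any estimator achieves it locally, with a comparable error (Theorem 3.1). This holds for every model with finitely many outcomes, every target policy and every event.
2. We find the minimax rate $\sqrt{L/m}+L/m$ for the log-probability (Theorems 3.2 and 3.3). It covers the range $L\gg m$, where the probability cannot be estimated consistently but its exponent can.
3. We prove a finite-sample distributional approximation for the model-based bootstrap (Theorem 3.4). It yields confidence intervals throughout the optimal range $L=o(m)$.

The results apply to complete trajectories, single transitions and fragments, and the behavior policy may be unknown.

Several ideas come from elsewhere. The local benchmark follows Donoho and Liu (1991); Khamaru et al. (2021) use such a benchmark for discounted values. With one state and one action, our estimator is the product-form estimator of Kuntz et al. (2022). The proofs use size-biasing along a path (Lyons et al., 1995), growth transformations (Baum and Sell, 1968), the tensorization and level inequalities of hypercontractivity (O'Donnell, 2014), guided walks (Rosenbluth and Rosenbluth, 1955) and soft covering (Wyner, 1975).

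Section 2 sets up the problem. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

Consider an MDP with finite state and action spaces $\mathcal S$ and $\mathcal A$, steps $h\in[H]=\{0,\dots,H-1\}$, and a known initial law $d_0$. A *node* is a triple $u=(h,s,a)$. Its *outcome* $y=(r,s')\in[0,1]\times\mathcal S$ has an unknown law $P_u$. The target policy $\pi$ is known and may depend on the whole past. We discard the nodes that $\pi$ cannot reach. The remaining nodes form $\mathcal U$, and those at step $h$ form $\mathcal U_h$.

A trajectory $\xi$ has nodes $u_h$, outcomes $y_h$, return $G=\sum_hr_h$ and law $\mathbb P^\pi$. We write $Kf=\int f\,dK$, and $C$ denotes a universal constant.

**Goal.** Fix a measurable function $F$ of the trajectory with values in $[0,1]$. For a collection $K=(K_u)$ of finite signed measures, put

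$$
\Theta(K)=\int F(\xi)\,d_0(s_0)\prod_{h\in[H]}\pi_h(a_h\mid\text{past})\,K_{u_h}(dy_h).
$$

This is linear in each block $K_h=(K_u)_{u\in\mathcal U_h}$. We want estimates and confidence intervals for $p=\Theta(P)>0$, and we call $L=\log(1/p)$ the *depth*. The main case is an indicator $F$. The choices $F=G/H$ and $F=e^{-\lambda G}$, with $\lambda>0$, give the policy value and the entropic risk.

**Offline data.** The dataset $\mathcal D$ contains $N_u$ outcomes at node $u$.

**Assumption 2.1 (Logging).** The logged outcomes at $u$ are the first $N_u$ of independent variables $Y_{u,i}\sim P_u$, $i\ge1$. There is a filtration $\mathcal G_0\subset\dots\subset\mathcal G_H$ such that the counts at step $h$ are $\mathcal G_h$-measurable, while the array $(Y_{u,i})_{u\in\mathcal U_h,\,i\ge1}$ is $\mathcal G_{h+1}$-measurable and independent of $\mathcal G_h$.

This assumption is in force throughout. It covers independent trajectories or fragments from any number of behavior policies, provided that the decision to log a transition does not depend on its outcome or on later ones. Fix integers $n_u\ge2$, and put

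$$
n_{\min}=\min_un_u,\qquad \eta=\mathbb P(N_u<n_u\text{ for some }u).
$$

For independent fragments and $n_u=\lfloor\mathbb EN_u/2\rfloor$, Chernoff's bound gives $\eta\le\sum_ue^{-\mathbb EN_u/8}$.

**Regeneration.** Let $\hat P_u$ be the empirical law of the outcomes logged at $u$, or a fixed law if $N_u=0$. The Plug-in estimator

$$
\hat p=\Theta(\hat P)
$$

is the mean of $F$ over trajectories regenerated under $\pi$. It can often be computed without simulation. For example, tail probabilities of an integer-valued return follow from a backward recursion on the state and the accumulated reward.

## 3 Model-based Bootstrap for Rare Events

### 3.1 Instance optimality

In this subsection each $P_u$ has finite support. Let $E$ be the number of pairs $(u,y)$ with $P_u(y)>0$. Fix $\zeta\in(0,1)$ and put $\varrho=2+\sqrt{\log(HE/\zeta^2)}$. Let $\mathcal N$ be the set of models $K$ such that

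$$
K_u\ll P_u,\qquad \bigl|\sqrt{K_u(y)}-\sqrt{P_u(y)}\bigr|\le\frac{\varrho}{\sqrt{n_u}}\quad\text{for all }u,y,\qquad \Theta(K)\ge\frac{\zeta^2p}{H}.
$$

These models agree with $P$ up to the usual entrywise sampling error, and they do not make the event much rarer.

Consider a competitor who knows $\mathcal N$ and receives $4n_u$ independent outcomes at each node. The *local minimax relative error* $w$ is the infimum of all $w'$ for which some estimator $T$ satisfies

$$
\mathbb P_K\bigl(|T-\Theta(K)|\le w'\,\Theta(K)\bigr)\ge\tfrac34\qquad\text{for all }K\in\mathcal N.
$$

**Theorem 3.1 (Instance optimality).** For every such model, every $\pi$ and $F$, and every $\lambda>0$,

$$
\mathbb P\left(\Bigl|\frac{\hat p}{p}-1\Bigr|>\lambda\Bigl(w+\sqrt{\frac{w}{n_{\min}}}+\zeta\Bigr)\right)\le\frac{64}{\lambda}+\eta .
$$

**Remark 3.1.** Since $\sqrt{w/n_{\min}}\le w+1/n_{\min}$, the choice $\zeta=1/n_{\min}$ gives an error of order $w+1/n_{\min}$. Along any sequence of problems with $\eta,\zeta\to0$, if some estimator is uniformly ratio-consistent on $\mathcal N$, then $\hat p/p\to1$ in probability. The competitor may be tailored to the event, whereas one empirical model serves all events.

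### 3.2 Accuracy at every depth

For a partial trajectory $x$, let $V(x)=\mathbb E^\pi[F\mid x]$, defined by backward integration. If $z$ is a partial trajectory ending with an action at node $u$ and $V(z)>0$, define the *risk ratio*

$$
R(z,y)=V(z,y)/V(z).
$$

It is the factor by which the next outcome changes the risk, and $P_uR(z,\cdot)=1$.

**Assumption 3.1 (Coverage of single steps).** There is $m>0$ such that $R(z,\cdot)\le n_u/m$ holds $P_u$-almost surely for every such $z$.

This allows continuous rewards. For finite supports, it holds for all $\pi$ and $F$ as soon as

$$
n_uP_u(y)\ge m\qquad\text{whenever }P_u(y)>0. \tag{1}
$$

Put

$$
\Delta(L,t)=7\sqrt{\frac{Lt}{m}}+\frac{12L+55t}{m}.
$$

**Theorem 3.2 (Multiplicative accuracy).** Under Assumption 3.1, if $t\ge1$ and $m\ge48(t+\log H)$, then

$$
\mathbb P\bigl(|\log(\hat p/p)|>\Delta(L,t)\bigr)\le3e^{-t}+\eta .
$$

There is no restriction on $L$. When $m$ is known, inverting the inequality gives a finite-sample confidence set for $p$. The bound also holds along the whole tail of the return.

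**Corollary 3.1 (Simultaneous tail accuracy).** Assume (1). Let $p_g=\mathbb P^\pi(G\le g)$, with depth $L_g$ and Plug-in estimate $\hat p_g$. Let $L_0,t\ge1$ and $t'=t+\log(4mL_0)$, and suppose $m\ge48\max\{1,t'+\log H\}$. With probability at least $1-3e^{-t}-\eta$,

$$
|\log(\hat p_g/p_g)|\le\Delta(L_g+1,t')+1/m\qquad\text{for all }g\text{ with }L_g\le L_0 .
$$

Both the square-root term and the linear term in the depth are unavoidable.

**Theorem 3.3 (Minimax lower bound).** There is a universal $c>0$ with the following property. For all $n\ge2$ and $H\ge1$, there are an event and a finite family of one-action models with $N_u=n_u=n$, each satisfying (1) with $m=n/3$ and $H/3\le L\le H$, such that every estimator $T$ has

$$
\max_{\text{family}}\ \mathbb P\left(|T-\log p|\ge c\Bigl(\sqrt{\frac Lm}+\frac Lm\Bigr)\right)\ge\frac25 .
$$

The event can be taken to be $\{G=0\}$. Alternatively, the MDP can be taken to have a single state, observed through $n$ complete trajectories.

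**Remark 3.2.** Apart from the burn-in, a small relative error $\epsilon$ at depth $L\ge1$ requires $m\asymp L/\epsilon^2$ in the worst case, and this suffices. Idealized multilevel splitting needs the same order of particles (Guyader et al., 2011), but it draws new samples adapted to the event. For $L\gg m$, regeneration still gives $\hat p=p^{1+O_P(1/m)}$, and no estimator improves this order uniformly.

### 3.3 Bootstrap inference

A bootstrap dataset consists of $N_u^*$ draws from $\hat P_u$ at each node. One may regenerate trajectories under the known or estimated behavior policy, as Wang et al. (2026) do. One may also keep $N_u^*=N_u$, which is possible for every data format. In either case, the counts at step $h$ are determined before the outcomes at that step are drawn.

Let $\hat P^*$ be the resulting empirical model, and let $\hat p^*=\Theta(\hat P^*)$. With $q_\alpha$ the conditional $\alpha$-quantile of $\hat p^*-\hat p$, set

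$$
\mathrm{CI}(\delta)=[\hat p-q_{1-\delta/2},\ \hat p-q_{\delta/2}].
$$

In this subsection the $n_u$ represent typical counts. For $\varepsilon\in[0,1/2]$, let $\eta^*$ be the probability that some $N_u/n_u$ or $N_u^*/n_u$ lies outside $[1-\varepsilon,1+\varepsilon]$. Let $Q(d\xi)=F(\xi)\mathbb P^\pi(d\xi)/p$, and let $z_h$ be the trajectory up to its action at step $h$. Define

$$
\psi_u(y)=\mathbb E_Q\bigl[\mathbf 1\{u_h=u\}(R(z_h,y)-1)\bigr]\quad(u\in\mathcal U_h),\qquad \sigma^2=\sum_u\frac{P_u\psi_u^2}{n_u}.
$$

**Theorem 3.4 (Distributional approximation).** Under Assumption 3.1, $\sigma^2\le2L/m$. If $\sigma>0$ and $\beta=(1+L)/(m\sigma)$, then each of

$$
\sup_x\Bigl|\mathbb P\Bigl(\frac{\hat p-p}{p\sigma}\le x\Bigr)-\Phi(x)\Bigr|,\qquad
\mathbb E\sup_x\Bigl|\mathbb P\Bigl(\frac{\hat p^*-\hat p}{p\sigma}\le x\Bigm|\mathcal D\Bigr)-\Phi(x)\Bigr|
$$

is at most $C(\beta^2+\varepsilon)^{1/3}+\eta^*$. Here $\Phi$ is the standard normal distribution function.

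**Corollary 3.2 (Coverage beyond the observed data).** Let the model, horizon, policy and event vary along a sequence for which Assumption 3.1 holds and $(1+L)/m$, $\varepsilon$ and $\eta^*$ tend to zero. Fix $\delta\in(0,1)$.

1. If $\beta\to0$, then $\mathbb P(p\in\mathrm{CI}(\delta))\to1-\delta$, and the interval has length $(2\Phi^{-1}(1-\delta/2)+o_P(1))p\sigma$. If also $N^*=N$, the bootstrap variance is $(1+o_P(1))p^2\sigma^2$.
2. Without any condition on $\sigma$, extend both ends of the interval by $\hat p\,\{\log(e/\hat p)/m\}^{3/4}$. The limit inferior of its coverage is then at least $1-\delta$, and its length is $O_P(p\sqrt{(1+L)/m})$.

**Remark 3.3.** By Theorem 3.3, once $L/m$ stays away from zero, no interval with uniform coverage $0.9$ can have uniformly vanishing relative length.

The count conditions are mild. For independent fragments, $N^*=N$ and $n_u=\lceil\mathbb EN_u\rceil$, they follow from Chernoff's bound when $n_{\min}/\log(2|\mathcal U|)\to\infty$. The same is true for $n$ complete trajectories from a fixed initial state, regenerated under the estimated behavior policy. In that case $N_u^*$ is conditionally binomial with mean $N_u$.

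## 4 Examples

The following examples are analytical.

**Tails of the return.** Take a deterministic Markov policy and a fixed initial state. Write $v_\pi$, $V^\pi_h$ and $Q^\pi_h$ for the usual value functions of the return, and let $e_u(y)=r+V^\pi_{h+1}(s')-Q^\pi_h(s,a)$ be the Bellman residual.

**Corollary 4.1 (Return tails are nondegenerate).** Assume (1). Suppose that, for some $B\ge1$ and all $u$ and $h$,

$$
|e_u|\le B,\qquad P_ue_u^2\ge1/B,\qquad \sum_{u\in\mathcal U_h}n_u\le Bm .
$$

Let $F=\mathbf 1\{G\le v_\pi-g\}$ with $\sqrt H\le g\le H/(6B^3)$. Then $L\asymp g^2/H$ and $\sigma^2\asymp\beta^2\asymp g^2/(mH)$, with constants depending only on $B$.

Suppose there are $n$ episodes, with $m\asymp n$ and $\log H=o(n)$. Within the stated range of $g$, the unmodified bootstrap interval is asymptotically exact up to $o(\sqrt n)$ standard deviations below the mean. By Azuma's inequality, $n$ on-policy episodes themselves reach only $O_P(\sqrt{\log n})$ standard deviations.

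**The boundary.** Take one state, one action, fair Bernoulli rewards, $n$ episodes and the event $\{G=0\}$. Then $\hat p/p$ is a product of $H$ independent copies of $2\,\mathrm{Bin}(n,1/2)/n$. If $n\to\infty$ and $H/n\to b\in(0,\infty)$, a second-order expansion of the logarithm gives

$$
\log(\hat p/p)\Rightarrow N(-b/2,b).
$$

The upper end of $\mathrm{CI}(\delta)$ never exceeds $2\hat p$. Its limiting coverage is therefore at most $\Phi((\log2-b/2)/\sqrt b)$, which tends to zero as $b$ grows. This happens although every transition is observed about $n/2$ times.

## 5 Conclusions

When single transitions are well covered, stitching extends the reach of inference from probabilities of order $1/n$ to probabilities $e^{-o(n)}$. This range cannot be enlarged uniformly, although the exponent remains estimable beyond it. Even without good coverage, regeneration matches the local minimax relative error up to a constant and a second-order term.

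The extrapolation relies on the Markov property of the recorded state. Our proofs also use the fact that a trajectory visits each node at most once, so they do not cover pooling across time in a stationary model. We have not optimized the exponent $1/3$ in Theorem 3.4.

## Appendix

### A.1 Auxiliary results

For $I\subset[H]$, let $\Theta_I(K)$ be $\Theta$ evaluated with $K_h-P_h$ in the blocks $h\in I$ and $P_h$ in the others. Then $\Theta=\sum_I\Theta_I$. Call a random model $K$ *adapted* if $K_h$ is $\mathcal G_{h+1}$-measurable and has conditional mean $P_h$ given $\mathcal G_h$.

**Lemma A.1 (Replacement).** Let $K$ be adapted. Let $K^\circ$ have independent blocks and be independent of $\mathcal G_H$. Suppose a convex function $\varphi$ satisfies

$$
\mathbb E\Bigl[\varphi\Bigl(c+\sum_{u\in\mathcal U_h}K_uf_u\Bigr)\Bigm|\mathcal G_h\Bigr]\le\mathbb E\,\varphi\Bigl(c+\sum_{u\in\mathcal U_h}K^\circ_uf_u\Bigr)
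$$

for all $h$, all constants $c$ and all bounded $f_u$. If $\Psi$ is a sum of some of the $\Theta_I$, then $\mathbb E\varphi(\Psi(K))\le\mathbb E\varphi(\Psi(K^\circ))$.

*Proof.* Replace $K_h$ by $K_h^\circ$ in the order $h=H-1,\dots,0$. At each replacement, condition on $\mathcal G_h$ and on the blocks already replaced. Then $\Psi$ has the form $c+\sum_uK_uf_u$, so the hypothesis applies. ∎

**Lemma A.2 (Tensorization).** Let $K$ be adapted, $q\ge1$ and $0<\gamma\le1$. Suppose that $\mathbb E[(K_uR(z,\cdot)^\gamma)^q\mid\mathcal G_h]\le1$ whenever $z$ ends at $u\in\mathcal U_h$ and $V(z)>0$. Then $\mathbb E\Theta(K)^q\le p^{\gamma q}$.

*Proof.* Let $V^K$ be $V$ computed in the model $K$, and let $\|\cdot\|_h$ be the conditional $L^q$ norm given $\mathcal G_h$. We show by backward induction that $\|V^K(x)\|_h\le V(x)^\gamma$ for every $\mathcal G_h$-measurable partial trajectory $x$ ending at $s_h$. At $h=H$ this is $F\le F^\gamma$.

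For $z=(x,a)$, Minkowski's inequality and the induction hypothesis give $\|V^K(z)\|_{h+1}\le K_uV(z,\cdot)^\gamma$. Hence $\|V^K(z)\|_h\le V(z)^\gamma$. When $V(z)=0$, this follows because $K_u$ has mean $P_u$. Averaging over the action, and finally over $s_0$, preserves the bound by Minkowski's inequality and concavity. ∎

We also use the two-point case of the inequality of Cartwright and Field (1978). For $\kappa\ge1$, $0\le x\le\kappa$ and $0<\gamma\le1$,

$$
x^\gamma\le1+\gamma(x-1)-\frac{\gamma(1-\gamma)}{2\kappa}(x-1)^2. \tag{2}
$$

In Sections A.2 and A.3 we replace $N_u$ by $\max(N_u,n_u)$. This preserves Assumption 2.1 and changes $\hat P$ with probability at most $\eta$. Write $W=\hat p/p$. Integrating the blocks from last to first gives $\mathbb EW=1$.

### A.2 Proof of Theorem 3.1

By Markov's inequality, it suffices to prove

$$
\mathbb E|W-1|\le64\bigl(w+\sqrt{w/n_{\min}}+\zeta\bigr). \tag{3}
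$$

The empirical law of $N_u$ outcomes is the average of the empirical laws of their subsets of size $n_u$. By Jensen's inequality and Lemma A.1, we may therefore assume $N_u=n_u$. Since $\mathbb E|W-1|\le2$, we may also assume $w<1/2$. After an arbitrarily small increase, $w$ is positive and is attained by some competitor.

*Step 1: a jackknife bound.* Suppose $W>0$. Reweight the law of a regenerated trajectory, including the indices of the outcomes it uses, by $F/\hat p$. Let $q_{u,i}$ be the probability under this law that it uses $Y_{u,i}$. Put

$$
q_u=\sum_iq_{u,i},\qquad d_{u,i}=q_{u,i}-\frac{q_u}{n_u},\qquad J=\sum_{u,i}d_{u,i}^2 .
$$

Then $\sum_id_{u,i}=0$ and $d_{u,i}\ge-1/n_u$. The $q_{u,i}$ at each step sum to one, so $J\le H$. Set $J=0$ when $W=0$.

Let $W_{u,i}$ be $W$ recomputed without $Y_{u,i}$. If $W>0$, then

$$
\frac{W_{u,i}}W=1-q_u+\frac{n_u}{n_u-1}(q_u-q_{u,i})=1-\frac{n_u}{n_u-1}d_{u,i}.
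$$

If $W=0$, then $W_{u,i}=0$.

The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ for a function $Z$ of independent variables, whenever $Z_i$ does not depend on the $i$th variable (Boucheron et al., 2013, Theorem 3.1). Since $(1-\sqrt a)^2\le(1-a)^2$, it gives $\operatorname{Var}\sqrt W\le4\,\mathbb E[WJ]$. By Cauchy–Schwarz and $\mathbb EW=1$,

$$
(\mathbb E|W-1|)^2\le\mathbb E(\sqrt W-1)^2\;\mathbb E(\sqrt W+1)^2=4\operatorname{Var}\sqrt W\le16\,\mathbb E[WJ]. \tag{4}
$$

*Step 2: a large $J$ produces a hard pair of models.* Call the data *regular* if $W\ge\zeta^2/H$ and

$$
\sqrt{n_u}\,\bigl|\hat P_u(y)^{1/2}-P_u(y)^{1/2}\bigr|\le\varrho-1\qquad\text{for all }u,y.
$$

Fix regular data, so that $\hat P\in\mathcal N$. For $t>0$, let $t_u=\min(t,n_u/2)$ and define

$$
K^t_u=\sum_i\frac{1+t_ud_{u,i}}{n_u}\,\delta_{Y_{u,i}},\qquad D_u(t)=\sum_i\phi(t_ud_{u,i}),\qquad D(t)=\sum_uD_u(t),
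$$

where $\phi(x)=(1+x)\log(1+x)-x$. Each $K_u^t$ is a probability law, and $n_u\mathrm{KL}(K^t_u\|\hat P_u)\le D_u(t)$. Jensen's inequality under the reweighted law gives

$$
\begin{aligned}
\log\frac{\Theta(K^t)}{\hat p}&\ge\sum_{u,i}q_{u,i}\log(1+t_ud_{u,i})\\
&=\sum_u\Bigl[\frac{D_u(t)}{t_u}+\Bigl(\frac{q_u}{n_u}-\frac1{t_u}\Bigr)\sum_i\log(1+t_ud_{u,i})\Bigr]\ge\sum_u\frac{D_u(t)}{t_u}.
\end{aligned} \tag{5}
$$

The last step holds because both factors in the product are nonpositive.

Suppose $D(t)\le1/9$. Relative entropy dominates the squared $\ell^2$ distance between the square roots of two probability vectors. Together with (5), this shows that $K^t\in\mathcal N$. By Pinsker's inequality, the competitor's data laws under $K^t$ and $\hat P$ are within $\sqrt{2/9}<1/2$ in total variation. Its two success events therefore intersect, so $(1-w)\Theta(K^t)\le(1+w)\hat p$. By (5),

$$
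D(t)\le\frac19\quad\Longrightarrow\quad\frac{D(t)}t\le\sum_u\frac{D_u(t)}{t_u}\le3w. \tag{6}
$$

Take $t=1/(27w)$. Then $D(t)\le1/9$, since otherwise continuity would give $s<t$ with $D(s)=1/9$, contradicting (6). As $\phi(1)>1/9$, every $t_ud_{u,i}$ lies in $[-1/2,1]$. On this interval $\phi(x)\ge x^2/3$. Hence regular data satisfy

$$
J\le3\sum_u\frac{D_u(t)}{t_u^2}\le9w\max\Bigl(27w,\frac2{n_{\min}}\Bigr). \tag{7}
$$

*Step 3: irregular data carry little weight.* Expanding $W$ as a sum over sequences of nodes and indices shows that $W\,d\mathbb P$ is the law of the following array. Draw the original data and an independent trajectory from $F\,d\mathbb P^\pi/p$. At each node of this trajectory, overwrite a uniformly chosen entry by the trajectory's outcome.

Overwriting changes each $\{n_u\hat P_u(y)\}^{1/2}$ by at most one. For the original data, Chernoff's bound and the same lower bound on relative entropy give

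$$
\mathbb P\bigl(\sqrt{n_u}\,|\hat P_u(y)^{1/2}-P_u(y)^{1/2}|>\varrho-2\bigr)\le2e^{-(\varrho-2)^2}=\frac{2\zeta^2}{HE}.
$$

Also $\mathbb E[W;\,W<\zeta^2/H]\le\zeta^2/H$. Thus $\mathbb E[W;\text{ irregular}]\le3\zeta^2/H$. Combining this with $J\le H$ and (7),

$$
\mathbb E[WJ]\le243w^2+18w/n_{\min}+3\zeta^2 .
$$

Now (4) gives (3). ∎

### A.3 Proofs of Theorem 3.2 and Corollary 3.1

Fix $q\in[1,m/48]$. At a partial trajectory $z$ ending at $u\in\mathcal U_h$ with $V(z)>0$, condition on $\mathcal G_h$. Write

$$
X_i=R(z,Y_{u,i}),\qquad \kappa=n_u/m\ge1,\qquad v=\mathbb E(X_1-1)^2 .
$$

For an exponent $\gamma$ chosen below, let $Z_i=X_i^\gamma$. Bars denote averages over $i\le N_u$. We use $e^x\le1+x+x^2$ for $x\le1$.

*Step 1: upper tail.* Take $\gamma=1-4q/m$ and $s=q/N_u\le q/(m\kappa)$. By (2) and $|Z_1-1|\le|X_1-1|$,

$$
\mathbb Ee^{s(Z_1-1)}\le1-\frac{s\gamma(1-\gamma)v}{2\kappa}+s^2v\le1 .
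$$

Hence $\mathbb E\bar Z^q\le\mathbb Ee^{q(\bar Z-1)}\le1$. Lemma A.2 gives $\mathbb EW^q\le e^{4q^2L/m}$. With probability at least $1-e^{-t}$,

$$
\log W\le4qL/m+t/q. \tag{8}
$$

*Step 2: one step of the lower tail.* Now take $\gamma=1+a$ with $a=12q/m\le1/4$, and $s=3q/N_u\le a/(4\kappa)$. Taylor's theorem gives

$$
Z_1\ge Z':=1+\gamma(X_1-1)+\frac a{2\kappa}(X_1-1)^2 .
$$

Moreover $(Z'-1)^2\le2(X_1-1)^2$ and $-s(Z'-1)\le1$. Therefore

$$
\mathbb Ee^{-s(Z_1-1)}\le1-\frac{sav}{2\kappa}+2s^2v\le1,\qquad\text{so}\qquad \mathbb Ee^{-3q(\bar Z-1)}\le1 .
$$

For $x\ge1/2$ we have $x^{-q}\le\frac23+\frac13e^{-3q(x-1)}$. Indeed, the two sides agree at $1$, and their derivatives are $-qx^{-q-1}$ and $-qe^{-3q(x-1)}$. The inequality follows because $x^{-q-1}\le e^{-3q(x-1)}$ on $[1/2,1]$, with the reverse inequality on $[1,\infty)$.

Finally, $\bar Z<1/2$ implies $\bar X<3/5$. Applying Chernoff's bound to $X_i/\kappa\in[0,1]$, we obtain

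$$
\mathbb E[\bar Z^{-q};\,\bar Z\ge1/2]\le1,\qquad\mathbb P(\bar Z<1/2)\le e^{-0.08m}. \tag{9}
$$

*Step 3: a guided walk.* Given the data, run the following walk. Choose $s_0$ with probability proportional to $d_0(s_0)V(s_0)^\gamma$. At a partial trajectory $x$, choose the action $a_h$ with probability proportional to $\pi_h(a_h\mid x)V(x,a_h)^\gamma$. By convexity, the normalizing constants are at least $p^\gamma$ and $V(x)^\gamma$. At $z=(x,a_h)$, compute the average $\bar Z_h$ of Step 2. Stop if $\bar Z_h<1/2$. Otherwise choose outcome $i$ with probability $Z_i/(N_u\bar Z_h)$.

For a completed walk, put $\Pi=\prod_h\bar Z_h$. The factors $V^\gamma$ telescope. The probability of this walk is thus at most $F^\gamma/(p^\gamma\Pi)$ times its probability under ordinary regeneration. Since $F^\gamma\le F$,

$$
\hat p\ge p^\gamma\,\mathbb E[\Pi;\text{ completed}\mid\text{data}].
$$

Let $b$ be the conditional probability of stopping, and let $M=\mathbb E[\Pi^{-q};\text{ completed}\mid\text{data}]$. Hölder's inequality gives

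$$
\hat p\ge p^\gamma(1-b)^{1+1/q}M^{-1/q}\qquad\text{when }b<1.
$$

The walk reaches $z_h$ using only $\mathcal G_h$ and its own randomness. We can therefore apply (9) successively, and obtain $\mathbb EM\le1$ and $\mathbb Eb\le He^{-0.08m}$.

With probability at least $1-2e^{-t}$, we have $M\le e^t$ and $b\le He^{t-0.08m}\le e^{-0.059m}\le3/m$. Here we used $m\ge48(t+\log H)\ge48$. On this event,

$$
\log W\ge-12qL/m-t/q-7/m. \tag{10}
$$

Choose $q$ to be the point of $[1,m/48]$ nearest to $\sqrt{tm/(12L)}$, with $q=m/48$ if $L=0$. Then

$$
12qL/m+t/q\le2\sqrt{12Lt/m}+(12L+48t)/m .
$$

Together with (8) and (10), this proves the theorem.

For the corollary, note that $G$ takes finitely many values. Divide $[0,L_0]$ into at most $mL_0+1$ intervals of length at most $1/m$. Among the events $\{G\le g\}$ whose depth lies in a given interval, select the smallest and the largest. Apply the theorem with $t'$ to these events, of which there are at most $4mL_0$. Monotonicity gives the bound for the other events. The term $\eta$ is incurred only once, because all events use the same $\hat P$. ∎

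### A.4 Proof of Theorem 3.3

Start with one state and independent binary rewards, where $\mathbb P(r_h=0)=(1+\theta_h)/2$ and $|\theta_h|\le1/4$. Then (1) holds with $m=n/3$. We use $\log(1+\epsilon)\ge4\epsilon/5$ for $0\le\epsilon\le1/4$.

*Case $H\le560n$.* Take the event $\{G=0\}$, and compare $\theta\equiv0$ with $\theta\equiv1/(4\sqrt{nH})$. The relative entropy between the data laws is at most $1/16$, so their total variation distance is below $1/5$. The two values of $\log p$ differ by at least $\sqrt{H/n}/5$. Every estimator therefore errs by half this amount with probability at least $2/5$ under one of the models. Both depths lie in $[H/3,H]$, and $H/n\le\sqrt{560}\sqrt{H/n}$. This proves the claim in this case.

*Case $H>560n$.* Put $\epsilon=1/(4n)$ and $k=\lceil100e^{H/(16n)}\rceil$. For $\omega\in\{-1,1\}^H$, let $\ell_\omega$ be the likelihood ratio of the data under $\theta=\epsilon\omega$ against $\theta=0$. Then

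$$
\mathbb E_0\ell_\omega^2=(1+\epsilon^2)^{nH}\le k/100 .
$$

For independent uniform words $\omega_1,\dots,\omega_k$, Cauchy–Schwarz shows that

$$
\mathbb E_0\Bigl|k^{-1}\sum_j\ell_{\omega_j}-2^{-H}\sum_\omega\ell_\omega\Bigr|
$$

has mean at most $1/10$. Fix words that attain this bound. The two mixtures of data laws are then within $1/20$ in total variation.

Take the event that $(1-2r_h)_{h\in[H]}$ is one of these words. Under $\theta=\epsilon\omega_j$,

$$
p\ge2^{-H}(1+\epsilon)^H\ge2^{-H}e^{H/(5n)} .
$$

Under a uniform $\omega$, the mean of $p$ is at most $k2^{-H}$. Hence $p\le1010\cdot2^{-H}e^{H/(16n)}$ with probability at least $9/10$.

The logarithms of these two bounds differ by at least $H/(8n)$. Under the two mixtures, the probabilities of an error of at least $H/(16n)$ therefore sum to at least $1-1/20-1/10$. One of them exceeds $2/5$. Throughout the family, $(3/8)^H\le p\le k(5/8)^H$, so $H/3\le L\le H$.

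To use the event $\{G=0\}$ in this case, take $k$ absorbing states with uniform $d_0$, and log $n$ trajectories from each. Under the null, all rewards are fair. Under alternative $j$, set $\theta\equiv\epsilon$ in state $j$ only. The uniform mixture of the alternatives has $\chi^2$ divergence at most $(1+\epsilon^2)^{nH}/k\le1/100$ from the null. Each alternative multiplies $p=2^{-H}$ by at least $(1+\epsilon)^H/k\ge e^{H/(8n)}$, and has $p\le(5/8)^H$. The same testing argument applies. ∎

### A.5 Proofs of Theorem 3.4 and Corollary 3.2

Write $\Lambda=1+L$ and $\kappa_u=n_u/m$. The function $\psi_u$ has $P_u$-mean zero and takes values in an interval of length $\kappa_u$.

*Step 1: the variance.* On $[0,\kappa_u]$ we have $x\log x-x+1\ge(x-1)^2/(2\kappa_u)$. Under $Q$, the conditional density of $y_h$ with respect to $P_{u_h}$ is $R_h=R(z_h,\cdot)$. Jensen's inequality and the chain rule give

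$$
\sigma^2\le\sum_h\mathbb E_Q\frac{P_{u_h}(R_h-1)^2}{n_{u_h}}\le\frac2m\sum_h\mathbb E_QP_{u_h}(R_h\log R_h)\le\frac2m\mathrm{KL}(Q\|\mathbb P^\pi)\le\frac{2L}m .
$$

In particular $\Lambda/m\le2\beta^2$. The theorem is trivial for $\beta>1/8$, so assume $m\ge32\Lambda$.

*Step 2: a common filtration.* Represent the bootstrap draws as $Y^*_{u,i}=Y_{u,\lceil N_uU_{u,i}\rceil}$, with independent uniform variables $U_{u,i}$. Enlarge $\mathcal G_h$ by the uniforms of earlier steps and by the remaining randomness that determines the bootstrap counts up to step $h$. Replace any count outside $[(1-\varepsilon)n_u,(1+\varepsilon)n_u]$ by $n_u$. This changes $(\hat p,\hat p^*)$ with probability at most $\eta^*$.

Both $K=\hat P$ and $K=\hat P^*$ are now adapted. Given $\mathcal G_h$, their components at step $h$ are independent, and

$$
\operatorname{Var}(K_uf\mid\mathcal G_h)\le\Bigl(\frac1{N_u}+\frac1{N_u^*}\Bigr)\operatorname{Var}_{P_u}f\le\frac4{n_u}\operatorname{Var}_{P_u}f. \tag{11}
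$$

We may thus expand both estimators around the true model.

*Step 3: the remainder.* For either choice of $K$, the terms with $|I|\le1$ give

$$
\frac{\Theta(K)}p=1+\sum_uK_u\psi_u+\mathrm{Rem}(K),\qquad\mathrm{Rem}(K)=\frac1p\sum_{|I|\ge2}\Theta_I(K). \tag{12}
$$

Take new independent outcomes $Y_u^\circ\sim P_u$, and put

$$
K^{(t)}_u=P_u+\sqrt{4t/n_u}\,(\delta_{Y^\circ_u}-P_u).
$$

The variables $\Theta_I(K^{(t)})$ are orthogonal and scale as $t^{|I|/2}$. Hence $\mathbb E\Theta(K^{(t)})^2/p^2=\sum_ja_jt^j$, with coefficients $a_j\ge0$.

Choose $t=m/(32\Lambda)\ge1$ and $\gamma=1-1/(2\Lambda)$. Then $4t/n_u=1/(8\Lambda\kappa_u)\le1$, so $K^{(t)}_u$ is a probability law. With $Z=R(z,\cdot)^\gamma$ and $v=P_u(R(z,\cdot)-1)^2$, inequality (2) gives

$$
\mathbb E(K_u^{(t)}Z)^2=(P_uZ)^2+\frac{\operatorname{Var}_{P_u}Z}{8\Lambda\kappa_u}\le1-\frac{\gamma(1-\gamma)v}{2\kappa_u}+\frac v{8\Lambda\kappa_u}\le1 .
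$$

Lemma A.2, with the filtration generated by the $Y_u^\circ$, yields $\sum_ja_jt^j\le e^{L/\Lambda}\le e$. By (11), Lemma A.1 applies with $K^\circ=K^{(1)}$ and $\varphi(x)=x^2$. Consequently,

$$
\mathbb E\,\mathrm{Rem}(K)^2\le\sum_{j\ge2}a_j\le e/t^2\le C(\Lambda/m)^2. \tag{13}
$$

*Step 4: normal approximation.* Define

$$
S=\sum_u\sum_{i\le n_u}\frac{\psi_u(Y_{u,i})}{\sigma n_u},\qquad S^*=\sum_u\sum_{i\le n_u}\frac{\psi_u(Y^*_{u,i})-\hat P_u\psi_u}{\sigma n_u}.
$$

For an i.i.d. sequence with variance $v$, the means of the first $N$ and first $n$ terms differ by $v|1/N-1/n|$ in mean square. Here these differences are conditionally independent within a step, and are martingale differences across steps. Together with (12) and (13), this gives

$$
\mathbb E\Bigl(\frac{\hat p-p}{p\sigma}-S\Bigr)^2+\mathbb E\Bigl(\frac{\hat p^*-\hat p}{p\sigma}-S^*\Bigr)^2\le C(\beta^2+\varepsilon). \tag{14}
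$$

The sum $S$ has variance one and independent centered terms bounded by $1/(m\sigma)\le\beta$. By the Berry–Esseen theorem, its Kolmogorov distance from $\Phi$ is at most $C\beta$.

For $S^*$, condition on $\mathcal D$ and all the $Y_{u,i}$. The unlogged entries do not affect the conditional law of the original bootstrap. The terms of $S^*$ are then independent, centered and bounded by $\beta$. Their total variance $s^2$ satisfies

$$
s^2-1=\sum_u\frac{(\hat P_u-P_u)\psi_u^2}{\sigma^2n_u}-\sum_u\frac{(\hat P_u\psi_u)^2}{\sigma^2n_u}.
$$

The first sum has second moment at most $2\sigma^{-4}\sum_uP_u\psi_u^4/n_u^3\le2\beta^2$. The second has mean at most $2/m\le4\beta^2$. The conditional Kolmogorov distance of $S^*$ from $\Phi$ is at most $C(\beta+|s^2-1|)$, so its mean is at most $C\beta$.

By (14) and Chebyshev's inequality, passing from $S$ and $S^*$ to the actual statistics costs at most $b+C(\beta^2+\varepsilon)/b^2$, for any $b>0$. Taking $b=(\beta^2+\varepsilon)^{1/3}$ proves the theorem.

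*Step 5: the corollary.* If $\beta\to0$, the theorem gives $q_\alpha/(p\sigma)\to\Phi^{-1}(\alpha)$ in probability. The coverage and length in part 1 follow. When $N^*=N$, the replacement in Step 2 depends only on the data. The variance claim then follows from (14) and $s^2\to1$.

For part 2, (12) and (13) show that $(\hat p-p)/p$ and $q_\alpha/p$ are $O_P(\sigma+\Lambda/m)$, even when $\sigma=0$. This gives the length bound. It also shows that the enlargement is $(1+o_P(1))p(\Lambda/m)^{3/4}$. Every subsequence has a further subsequence on which either $\beta\to0$ or $\sigma=O(\Lambda/m)$. In the first case, part 1 applies. In the second, the enlargement dominates both the error and the bootstrap quantiles, so the coverage tends to one. ∎

### A.6 Proof of Corollary 4.1

Here $G-v_\pi=\sum_he_{u_h}(y_h)$ is a sum of martingale differences. Azuma's inequality gives $L\ge g^2/(2B^2H)$.

For the reverse bound, let $dP'_u=(1-\lambda e_u)\,dP_u$ with $\lambda=3B^2g/H\le1/(2B)$. Under $P'$, the predictable drift of the sum is at most $-3Bg$, and its martingale part has variance at most $B^2H$. Since $g\ge\sqrt H$, Chebyshev's inequality shows that the event has probability at least $3/4$ under $P'$. The relative entropy between the trajectory laws is at most $\lambda^2B^2H$. Data processing gives $3L/4\le\lambda^2B^2H+\log2$. Thus $L\asymp g^2/H$.

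Finally, by the definition of $\psi_u$ and Cauchy–Schwarz,

$$
g\le|\mathbb E_Q(G-v_\pi)|=\Bigl|\sum_uP_u(\psi_ue_u)\Bigr|\le\sigma\Bigl(\sum_un_uP_ue_u^2\Bigr)^{1/2}\le\sigma\sqrt{B^3mH}.
$$

Together with $\sigma^2\le2L/m$, this gives the stated orders of $\sigma^2$ and $\beta^2$. ∎
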